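# On the Closed-Loop Risk of Stochastic Predictive Control with Backup Initial Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Ou, and Faulwasser keep a data-driven stochastic predictive controller feasible by means of a random initial condition, whose polynomial chaos germ is compressed to a scalar at every step. We determine how far the closed-loop probability of constraint violation can be lowered by choosing this initial condition differently. We keep their Optimal Control Problem (OCP), with an exact predictor, and admit every feasible initial condition that is consistent with the measurement. The worst case is taken over linear plants driven by $n_\eta$ uncorrelated disturbance channels with two known moments, singular covariances included. At design level $\varepsilon$, the best achievable violation probability at time $k$ is then exactly $\min\{1,\varepsilon+kn_\eta\varepsilon/(1-\varepsilon)\}$. The scalar germ attains this value, so no larger basis improves on it. We also find the exact value for each disturbance law without an atom at zero. For Gaussian noise it tends to one under every constant tightening. Finally, we characterize the geometric discounts in the OCP that restore the chance constraints at all times.

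## I. Introduction

The fundamental lemma of Willems et al. [1] lets recorded trajectories take the place of a linear model. Combined with Polynomial Chaos Expansions (PCE), it also propagates random variables [2], which leads to the stochastic predictive controllers of [3], [4]. Unbounded disturbances can make their OCPs infeasible at the measured state. Following [5], these controllers then fall back on a random *backup initial condition*.

Feasibility alone does not give chance constraints in closed loop, as the examples in [6], [7] show. For a fixed feedback gain, indirect feedback does [8]: the measurement enters the objective, while the constraints use the unconditioned distribution. Recent extensions cover risk measures [9] and moment ambiguity [10]. Bartos et al. [11] point out, and illustrate numerically, that this guarantee is lost when the gains are optimized online. For Gaussian noise they recover it by reconditioning the constraints. To our knowledge, the size of the loss has not been determined, nor whether a better initial condition can prevent it.

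The output-feedback scheme of [4] raises both questions. It optimizes the gains online, conditions the objective on the measurement, and treats the random initial condition as a design object. Where [3] lets the PCE basis grow, [4] projects the germ onto its own realization, which leaves one scalar. Recursive feasibility and an average performance bound survive this projection. The discussion after [4, Thm. 1] adds that the chance constraints hold conditionally on the last use of the measured initial condition.

This paper computes the best closed-loop guarantee that any choice of initial conditions can give for the OCP of [4]. The contributions are as follows.

i) We obtain the exact minimax violation probability at each time, in the worst case over plants. We do so under two-moment ambiguity and for each fixed law without an atom at zero. The scalar germ is minimax optimal, but the conditional statement above does not hold in general.

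ii) For i.i.d. noise that can exceed the tightening factor, we show that the failure occurs with one input, two outputs, and one constraint. With a non-optimal terminal gain it can persist forever.

iii) We discount the germ in the OCP and give a necessary and sufficient condition for closed-loop chance constraints under two-moment ambiguity. The scalar germ, recursive feasibility, and the performance bound for i.i.d. noise are retained.

The lower bounds concern controllers that solve this OCP. They do not apply to the schemes of [8]–[11].

*Notation.* We write $(x,y)$ for stacked vectors, $\|x\|_Q^2\doteq x^\top Qx$, and $x_+\doteq\max\{x,0\}$. The integers from $a$ to $b$ form $\mathbb I_{[a,b]}$.

## II. Preliminaries

### A. System and Initial Conditions

Consider the ARX system
$$
y_k=\Phi z_k+Du_k+\mathsf M_w\eta_k, \tag{1}
$$
where $z_k$ stacks the last $T_{\rm ini}$ inputs and outputs. Its state-space form is $z_{k+1}=Az_k+Bu_k+E\mathsf M_w\eta_k$ with $y_k=E^\top z_{k+1}$. The matrix $\mathsf M_w$ has full column rank $n_\eta\ge1$, and $\Sigma_W\doteq\mathsf M_w\mathsf M_w^\top$ may be singular. As in [4], the ambiguity set $\mathcal W$ contains all laws of $(\eta_k)_{k\in\mathbb N}$ with
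$$
\mathbb E[\eta_k]=0,\qquad \mathbb E[\eta_j\eta_k^\top]=\delta_{jk}I .
$$

For persistently exciting data with measured disturbances, the Hankel predictor of [4] is equivalent to (1). We assume an exact predictor and use the model form throughout.

An *initial condition* at time $k$ is a triple $(\bar z_k,\mathsf M_k,\xi_k)$ with
$$
z_k=\bar z_k+\mathsf M_k\xi_k. \tag{2}
$$
It describes the random variable $\bar z_k+\mathsf M_k\xi$ together with a realization $\xi_k$ of the germ $\xi$. The germ may have any finite dimension. The *measured* initial condition has $\bar z_k=z_k$ and no germ.

### B. Stochastic Optimal Control Problem

Fix a tightening factor $\sigma>0$ and a discount $\rho\in(0,1]$. Set $\zeta_0\doteq\xi$ and $\zeta_{t+1}\doteq\sqrt\rho\,(\zeta_t,\eta_{k+t})$. The predictions are
$$
Z_t=\mathsf z_t+\mathsf Z_t\zeta_t,\qquad U_t=\mathsf u_t+\mathsf U_t\zeta_t,\qquad Y_t=\mathsf y_t+\mathsf Y_t(\zeta_t,\eta_{k+t}).
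$$
Given finitely many half-space constraints $a_{u,i}^\top u\le1$ and $a_{y,i}^\top y\le1$, the OCP is
$$
\min_{(\mathsf u_t,\mathsf U_t)_{t<N}}\ \mathbb E\Big[\sum_{t=0}^{N-1}\big(\|Y_t\|_Q^2+\|U_t\|_R^2\big)+\|Z_N\|_P^2\Big] \tag{3a}
$$
subject to $(\mathsf z_0,\mathsf Z_0)=(\bar z_k,\mathsf M_k)$ and, for all $i$ and $t\in\mathbb I_{[0,N-1]}$,
$$
\mathsf z_{t+1}=A\mathsf z_t+B\mathsf u_t,\qquad \mathsf Z_{t+1}=\rho^{-1/2}[A\mathsf Z_t+B\mathsf U_t,\ E\mathsf M_w], \tag{3b}
$$
$$
\mathsf y_t=\Phi\mathsf z_t+D\mathsf u_t,\qquad \mathsf Y_t=[\Phi\mathsf Z_t+D\mathsf U_t,\ \mathsf M_w], \tag{3c}
$$
$$
a_{u,i}^\top\mathsf u_t+\sigma\|\mathsf U_t^\top a_{u,i}\|\le1,\qquad a_{y,i}^\top\mathsf y_t+\sigma\|\mathsf Y_t^\top a_{y,i}\|\le1, \tag{3d}
$$
$$
\mathsf z_N\in\mathbb Z_{\rm f},\qquad \operatorname{tr}(\mathsf Z_N^\top\Gamma\mathsf Z_N)\le\gamma. \tag{3e}
$$
Here $Q\succeq0$ and $R\succ0$. In (3a) the germ is fixed at $\xi=\xi_k$, and the future disturbances have the moments specified by $\mathcal W$.

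For $\rho=1$ and the Cantelli factor $\sigma=\sqrt{(1-\varepsilon)/\varepsilon}$, cf. [12], this is the PCE problem of [4]. We often use the standard robust reading of the cone constraints [13]:

> **(B)** Constraint (3d) holds if and only if $U_t$ and $Y_t$ satisfy the half-space constraints for every value of $(\zeta_t,\eta_{k+t})$ of norm at most $\sigma$.

**Remark 1 (Gain parametrization).** In [4], the input coefficients on $\xi$ have the form $K_t\mathsf M_k$. Let the columns of $T$ be an orthonormal basis of the row space of $\mathsf M_k$. That problem is equivalent to (3) with the initial condition $(\bar z_k,\mathsf M_kT,T^\top\xi_k)$, because $K_t\mathsf M_kT$ is arbitrary. Our lower bounds therefore cover it. □

**Assumption 1 (Terminal ingredients).** There is a gain $K$ such that $A_K/\sqrt\rho$ is Schur stable, where $A_K\doteq A+BK$, and
$$
A_K^\top PA_K-P=-K^\top RK-A_K^\top EQE^\top A_K, \tag{4a}
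$$
$$
\rho^{-1}A_K^\top\Gamma A_K-\Gamma=-I,\qquad \gamma=\rho^{-1}\lambda_{\max}(\Gamma)\operatorname{tr}(\Sigma_WE^\top\Gamma E). \tag{4b}
$$
Moreover, $A_K\mathbb Z_{\rm f}\subseteq\mathbb Z_{\rm f}$. Whenever (3e) holds, the choice $(\mathsf u_N,\mathsf U_N)=(K\mathsf z_N,K\mathsf Z_N)$ satisfies (3d) at $t=N$. □

For $\rho=1$ this is [4, Assumption 4] in PCE form. We speak of the *Riccati design* if $K$ is the LQ-optimal gain and $\mathbb Z_{\rm f}$ is a sublevel set of $\|\cdot\|_P^2$, as proposed in [4, Sec. V-D].

### C. Controllers and Their Risk

**Definition 1 (Instances and controllers).** An *instance* consists of a system (1), OCP data satisfying Assumption 1, and a state $z_0$ at which (3) is feasible with the measured initial condition.

A *controller* is a causal measurable rule that, almost surely at every time $k$,

- selects an initial condition (2) for which (3) is feasible,
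- *solves* (3), that is, selects a feasible point whose cost exceeds the infimum by at most $1$, and
- applies $u_k=\mathsf u_0+\mathsf U_0\xi_k$. □

Exact minimizers qualify. The tolerance avoids questions of attainment, and its size is immaterial because $Q$ and $R$ can be rescaled. The definition includes growing bases, all projections compatible with (2), and all rules for resetting, interpolating, or inflating the initial condition.

For fixed $\sigma$, $\rho$, $n_\eta$, and $\mu\in\mathcal W$, the *minimax risk* at time $k$ is
$$
\mathcal R_k(\mu)\doteq\sup_{\text{instances}}\ \inf_{\text{controllers}}\ \max_{\text{constraints}}\ \mathbb P_\mu[\text{the constraint is violated at time }k].
$$
Thus the controller may be tailored to the instance, to the law, and to $k$.

**Remark 2 (The constraints can be met).** In any instance one could execute a feasible plan from time $0$ and continue with $K$. The vectors $(\zeta_t,\eta_t)$ have zero mean and covariance at most $I$. By Cantelli's inequality, every violation probability then stays at most $1/(1+\sigma^2)$. Any excess over this level is caused by re-optimization. □

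## III. Predictive Control with a Scalar Germ

The upper bound comes from the projection of [4], to which we add the discount.

**Algorithm 1.** At $k=0$, solve (3) with the measured initial condition. At $k\ge1$, proceed as follows.

1. Recover $\eta_{k-1}$ from (1). Set $\zeta\doteq\sqrt\rho\,(\xi_{k-1},\eta_{k-1})$ and $T_k\doteq\zeta/\|\zeta\|$, taking any unit vector if $\zeta=0$.
2. From the previous solution, form the backup initial condition $(\mathsf z_1,\mathsf Z_1T_k,\|\zeta\|)$.
3. Form a candidate: extend the previous solution with $K$, drop its first step, and multiply all coefficient matrices on the right by $\operatorname{diag}(T_k,I)$. Let $\hat J_k$ be its cost.
4. If (3) is feasible with the measured initial condition and the computed solution costs at most $\hat J_k$, use that solution.
5. Otherwise solve (3) with the backup initial condition, and use the cheaper of the result and the candidate.

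Define the discounted disturbance energy
$$
S_k\doteq\sum_{j=0}^{k-1}\rho^{k-j}\|\eta_j\|^2 .
$$

**Proposition 1 (Closed-loop properties).** For every instance the following statements hold.

i) Algorithm 1 is recursively feasible, and hence a controller.

ii) For each constraint there is a fixed unit vector $v$ such that a violation at time $k$ implies
$$
S_k+(v^\top\eta_k)_+^2>\sigma^2. \tag{5}
$$

iii) If $\mu\in\mathcal W$ is i.i.d., then
$$
\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\mathbb E\big[\|y_k\|_Q^2+\|u_k\|_R^2\big]\le\alpha\doteq\operatorname{tr}\big(\Sigma_W(Q+E^\top PE)\big).\qquad\square
$$

Appendix A contains the proof. Parts i) and iii) adapt the arguments of [4].

## IV. Limits of the Choice of Initial Conditions

### A. The Exact Minimax Risk

Condition (5) may look wasteful, since it charges a single half-space with the energy of all past disturbances. The reason is that the optimizer sees $\xi_k$ and can align its gain with it. The same effect makes a data-dependent contrast pay the full quadratic radius in Scheffé's method [14].

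One might hope to escape by representing $z_k$ with a shorter germ. The next result rules this out up to the level $\sigma^2$. Let
$$
\tilde S_0\doteq0,\qquad \tilde S_{j+1}\doteq\rho\big(\min\{\tilde S_j,\sigma^2\}+\|\eta_j\|^2\big).
$$

**Proposition 2 (Lower bound for all controllers).** Let $k\ge1$, $\mu\in\mathcal W$, $\|v\|=1$, and $\delta>0$. There is an instance with the Riccati design in which every controller violates one fixed output constraint at time $k$ with probability at least
$$
\mathbb P_\mu\big[\tilde S_k+(v^\top\eta_k)_+^2>\sigma^2\big]-\delta.\qquad\square
$$

The construction is in Appendix B. Optimality makes the controller write the length of its germ into an input. Feasibility then forces the next germ to be long enough to explain both that input and the new disturbance. In this way the plant stores the disturbance energy, and no re-initialization can erase it.

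The number of outputs of this instance grows with $k$, and the number of constraints grows as $\delta\to0$. Its covariance $\Sigma_W$ is singular, so persistently exciting data would require richer disturbances in the offline experiment. Section IV-B treats small plants with $\Sigma_W\succ0$.

**Theorem 1 (Minimax risk).** Let $\sigma>0$, $\rho\in(0,1]$, and $k\ge1$.

i) Under two-moment ambiguity,
$$
\sup_{\mu\in\mathcal W}\mathcal R_k(\mu)=\min\Big\{1,\ \frac1{1+\sigma^2}+\frac{n_\eta}{\sigma^2}\sum_{j=1}^k\rho^j\Big\}. \tag{6}
$$

ii) If $\rho=1$ and $\mu\in\mathcal W$ satisfies $\mathbb P_\mu[\eta_{k-1}=0]=0$, then
$$
\mathcal R_k(\mu)=\sup_{\|v\|=1}\mathbb P_\mu\Big[\sum_{j=0}^{k-1}\|\eta_j\|^2+(v^\top\eta_k)_+^2>\sigma^2\Big]. \tag{7}
$$

Algorithm 1 stays within these values on every instance. Both values are unchanged if only instances with the Riccati design are admitted. □

Appendix C derives the theorem from Propositions 1 and 2. With the parameters of [4], (6) equals
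$$
\min\Big\{1,\ \varepsilon+\frac{k\,n_\eta\,\varepsilon}{1-\varepsilon}\Big\}.
$$
For i.i.d. laws, (7) tends to one by the law of large numbers, however large $\sigma$ is. For i.i.d. Gaussian noise it reads
$$
\mathcal R_k=\tfrac12\,\mathbb P[\chi^2_{kn_\eta}>\sigma^2]+\tfrac12\,\mathbb P[\chi^2_{kn_\eta+1}>\sigma^2]. \tag{8}
$$

**Remark 3 (Conditioning on the last reset).** Take $\rho=1$ and Gaussian noise in the instance of Appendix B. By (12), with probability tending to one as its parameter $s\to0$, the measured initial condition is infeasible at all times $1,\dots,k$. Its last use is then at time $0$, while the violation probability approaches (8). Hence the conditional guarantee stated after [4, Thm. 1] fails in general.

A deterministic orthonormal projection preserves the zero mean and unit covariance of the germ. A projection built from the realization need not. The feasibility and performance assertions of [4, Thm. 1] are not contradicted. □

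### B. Persistent Violation on a Small Plant

A simpler mechanism suffices for a qualitative failure. Once the plant is committed to a violation, feasibility requires $\|\xi_k\|>\sigma$. Such a germ allows the optimizer to plan the next violation.

**Theorem 2 (Lock-in).** Let $\rho=1$, $\sigma>0$, and $\delta>0$. Let $\eta_j=(\nu_j,\omega_j)\in\mathbb R^2$ be i.i.d. with law in $\mathcal W$, and suppose $p\doteq\mathbb P[\omega_0>\sigma]>0$. Consider instances with one input, two outputs, $T_{\rm ini}=1$, $\Sigma_W\succ0$, and the single constraint $o\le1$ on the first output $o$.

i) For each $k\ge2$ there is such an instance, with the Riccati design, in which every controller satisfies
$$
\mathbb P[o_k>1]\ge1-(1-p)^{k-1}-\delta .
$$

ii) There is such an instance, with $N=3$, $K=0$, and $z_0=0$, in which every controller satisfies
$$
\liminf_{k\to\infty}\mathbb P[o_k>1]\ge\tfrac12-\delta,
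$$
whereas $u\equiv0$ gives $\mathbb P[o_k>1]\le1/(1+\sigma^2)$ for all $k$. □

We prove this in Appendix D. Gaussian noise meets the hypothesis for every $\sigma$.

### C. Restoring the Chance Constraints

Since no initial condition removes the failure, the OCP has to change. Letting $k\to\infty$ in (6) shows exactly which discounts suffice.

**Corollary 1 (Valid tightenings).** For $\varepsilon\in(0,1)$ the following are equivalent.

a) Every instance has a controller that violates each constraint with probability at most $\varepsilon$, at all times and for all $\mu\in\mathcal W$.

b) Algorithm 1 has this property on every instance.

c) $\rho<1$ and
$$
\frac1{1+\sigma^2}+\frac{n_\eta\,\rho}{(1-\rho)\sigma^2}\le\varepsilon. \tag{9}
$$

*Proof.* The upper bound in Appendix C holds for all $k\ge0$, so c) implies b). Clearly b) implies a). If c) fails, then (6) exceeds $\varepsilon$ for some $k$, which excludes a). ∎

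The discount adds no variables or constraints to (3), and it leaves the expression for $\alpha$ unchanged. It does make Assumption 1 and initial feasibility more demanding. Exponential weights of this kind are familiar from peak-to-peak analysis [15] and from robust predictive control [16]. The new point is that (9) is necessary for every choice of initial conditions.

**Remark 4 (Price of a valid tightening).** Let $g_j$ be the planned response of a constrained signal to the disturbance of age $j\ge1$. By Cauchy–Schwarz and (9), its back-off in (3d) is at least
$$
\sigma\Big(\sum_j\rho^{-j}\|g_j\|^2\Big)^{1/2}\ \ge\ \sigma\sqrt{\tfrac{1-\rho}{\rho}}\sum_j\|g_j\|\ \ge\ \sqrt{n_\eta/\varepsilon}\,\sum_j\|g_j\|.
$$
Every valid pair $(\sigma,\rho)$ therefore pays the $\ell^1$ norm of this response. A fixed gain pays only its $\ell^2$ norm. □

## V. Numerical Example

The example in [4] uses $\varepsilon=0.1$, $\sigma=3$, and $n_\eta=3$. Table I evaluates (6) and (8) for these parameters and for one pair that satisfies (9). The entries are worst cases over instances. They do not describe the aircraft model of [4], for which low violation rates were observed.

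**Table I.** Minimax risk for $n_\eta=3$.

| Setting | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| $\rho=1$, $\sigma^2=9$, two moments | 0.433 | 0.767 | 1 | 1 | 1 |
| $\rho=1$, $\sigma^2=9$, Gaussian | 0.045 | 0.213 | 0.485 | 0.738 | 0.895 |
| $\rho=1/2$, $\sigma^2=40$, two moments | 0.062 | 0.081 | 0.090 | 0.095 | 0.097 |

Without the discount, the design level is exceeded after two steps even for Gaussian noise.

## VI. Conclusions

We have determined the best worst-case violation probability that the choice of initial conditions can deliver for the OCP of [4]. The scalar germ achieves it, and under two-moment ambiguity it grows linearly in time until it reaches one. A geometric discount restores the chance constraints precisely under (9). The exact risk for plants of a prescribed size remains open, as does the exact risk for a fixed law when $\rho<1$.

## Appendix

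### A. Proof of Proposition 1

*Assertion i).* Let $\mathsf Z^+\doteq\rho^{-1/2}[A_K\mathsf Z,\ E\mathsf M_w]$ and $\bar\lambda\doteq\lambda_{\max}(\Gamma)\ge1$. If $\operatorname{tr}(\mathsf Z^\top\Gamma\mathsf Z)\le\gamma$, then (4b) gives
$$
\operatorname{tr}(\mathsf Z^{+\top}\Gamma\mathsf Z^+)=\operatorname{tr}\big(\mathsf Z^\top(\Gamma-I)\mathsf Z\big)+\gamma/\bar\lambda\le(1-1/\bar\lambda)\gamma+\gamma/\bar\lambda=\gamma. \tag{10}
$$
With Assumption 1, it follows that a feasible plan can be extended by $K$ indefinitely while keeping (3d) and (3e). Right multiplication by $\operatorname{diag}(T_k,I)$ preserves (3b) and (3c). It does not increase the norms in (3d) or the trace in (3e). Since $T_k\|\zeta\|=\zeta$, the backup initial condition satisfies (2). The candidate is therefore feasible.

*Assertion ii).* Each step either discards the germ or sets $\|\xi_k\|^2=\rho(\|\xi_{k-1}\|^2+\|\eta_{k-1}\|^2)$. Hence $\|\xi_k\|^2\le S_k$.

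A constrained signal differs from its nominal value by $g^\top\xi_k+\bar g^\top\eta_k$. Here $\bar g=\mathsf M_w^\top a_{y,i}$ for an output and $\bar g=0$ for an input. Write $\bar g=\|\bar g\|v$ with $\|v\|=1$. By (3d) at $t=0$, a violation implies
$$
\sigma\|(g,\bar g)\|<g^\top\xi_k+\bar g^\top\eta_k\le\|(g,\bar g)\|\sqrt{\|\xi_k\|^2+(v^\top\eta_k)_+^2},
$$
and (5) follows.

*Assertion iii).* Let $V_k\ge0$ be the cost of the selected point and $\ell_k$ the realized stage cost. Let $\mathbb E_k$ denote expectation given $\eta_0,\dots,\eta_{k-1}$.

Because $T_{k+1}\|\zeta\|=\zeta$, the candidate at time $k+1$, evaluated at its germ realization, has the same predictions as the extended plan from time $k$. By (4a), appending the terminal step raises the expected cost by $\alpha$. Independence then yields
$$
\mathbb E_k[V_{k+1}]\le\mathbb E_k[\hat J_{k+1}]=V_k-\mathbb E_k[\ell_k]+\alpha .
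$$
Summing expectations gives $\sum_{k<n}\mathbb E[\ell_k]\le V_0+n\alpha$. ∎

### B. Proof of Proposition 2

We first record the effect of the solver tolerance.

**Lemma 1.** Fix all variables of a controller's solution except one row of $(\mathsf u_0,\mathsf U_0)$. Suppose the cost equals $\beta(m-d)^2$ plus a constant, where $\beta>0$ and $m$ is affine in that row. If a feasible choice of the row gives $m=m'$, then the selected value satisfies
$$
m\ge\min\{d,m'\}-\beta^{-1/2}.\qquad\square
$$

*Proof.* Let $b\doteq\min\{d,m'\}$ and suppose $m<b$. By convexity of the constraints involving the row, which in our applications are of type (3d), the value $b$ is feasible. Hence $1\ge\beta[(d-m)^2-(d-b)^2]\ge\beta(b-m)^2$. ∎

We apply the lemma only to rows that do not enter (3e).

**The instance.** Let $s>0$ be small, with $\sigma s\le1$. Take $T_{\rm ini}=1$, two inputs $u=(u^{\rm a},u^{\rm b})$, and the output $y=(h,o,c,r)$ given by
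$$
\begin{aligned}
h_j&=\big(\sqrt\rho\,u^{\rm a}_{j-1},\ \sqrt\rho\,e_{j-1},\ e_j\big),\qquad e_j=s\eta_j,\\
o_j&=u^{\rm b}_j+s\,v^\top\eta_j,\\
c_j&=u_j-6\tau_j\,(1,1).
\end{aligned} \tag{11}
$$
The block $r_j\in\mathbb R^{k+2}$ is a shift register. It arises from $r_{j-1}$ by deleting the first entry and appending a zero, and $\tau_j$ is its first entry. Initially $r_{-1}=(1,\dots,1)$, and all other entries of $z_0$ vanish. Thus $\tau_j=1$ for $j\in\mathbb I_{[0,k]}$, and $r_j=0$ for $j>k$.

The constraints are
$$
o\le1,\qquad \theta^\top h+(1-\sigma s)\tau\le1\quad(\theta\in\Theta).
$$
Here $\Theta$ is a finite set of unit vectors that contains the last coordinate vector $\theta_0$. We take it so dense in the sphere that
$$
\max_{\theta\in\Theta}\theta^\top h\le\sigma s\quad\Longrightarrow\quad\|h\|^2\le s^2(\sigma^2+s).
$$
Finally, let $N=k+2$, $Q=s^{-4}I$, and $R=s^{-4}I$.

*Terminal ingredients.* The noise-free cost separates over the inputs. Its minimizer is $u^{\rm a}_j=6\tau_j/(2+\rho)$ and $u^{\rm b}_j=2\tau_j$. This defines the LQ gain $K$, and $A_K$ is nilpotent. Neither $A_K$ nor $\Gamma\succeq I$ depends on $s$. Hence $\gamma=O(s^2)$, and (3e) gives $\|\mathsf Z_N\|=O(s)$.

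Set $\mathbb Z_{\rm f}=\{z:\|z\|_P^2\le s^{-4}/16\}$. By (4a), this set is invariant and $\|E^\top A_Kz\|\le1/4$ on it. All constraint normals have norm at most $\sqrt2$. So Assumption 1 holds for small $s$.

*Initial feasibility.* Set all input coefficients to zero. On the ball in (B) we then have $\|h\|\le\sigma s$, $o\le\sigma s$, and $\tau\in\{0,1\}$, so (3d) holds. Moreover, $\mathsf z_N=0$. The register carries no noise, so $K\mathsf Z_t=0=\mathsf U_t$, and (10) gives the trace bound in (3e).

*Separation.* At any time $j\le k$, the first planned input affects the predicted outputs only at $t=0$ and $t=1$. Since $N\ge3$, it does not enter (3e). Its row a enters only the $\Theta$-constraints at $t=1$. Its row b enters only the constraint on $o$ at $t=0$. Lemma 1 applies to either row, with $m$ the applied input, $d\ge2$, and $\beta\ge s^{-4}$.

Now consider an arbitrary controller.

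**Step 1: feasibility forces a long germ.** Let $j\in\mathbb I_{[1,k]}$ and suppose $\|\xi_j\|\le\sigma$. Apply (B) at $t=0$ to a point $(\xi_j,\eta')$ with $\|\eta'\|^2=\sigma^2-\|\xi_j\|^2$. By (2), the prediction at this point has $\tau=1$ and
$$
h=(\sqrt\rho\,u^{\rm a}_{j-1},\ \sqrt\rho\,s\eta_{j-1},\ s\eta').
$$
Therefore $\|h\|^2\le s^2(\sigma^2+s)$. We conclude that
$$
\|\xi_j\|>\sigma\quad\text{or}\quad\|\xi_j\|^2\ge\rho\big((u^{\rm a}_{j-1}/s)^2+\|\eta_{j-1}\|^2\big)-s. \tag{12}
$$

**Step 2: optimality stores the germ length.** Let $j\in\mathbb I_{[0,k-1]}$. We show that $u^{\rm a}_j=s\|\xi_j\|$ is feasible, whichever feasible initial condition was selected.

Write the argument of the prediction at $t=1$ as $(\psi,\psi',\psi'')=(\sqrt\rho\,\xi,\sqrt\rho\,\eta_j,\eta_{j+1})$. The predicted $h$ is $(f(\psi),s\psi',s\psi'')$, where row a can make $f$ any affine function.

Let $\Lambda(\psi)$ be the predicted value of $1-(1-\sigma s)\tau$. It is affine in $\psi$ and is fixed by the initial condition. At $\psi^\star\doteq\sqrt\rho\,\xi_j$, (2) gives $\Lambda(\psi^\star)=\sigma s$.

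The OCP is feasible, so (B) for $\theta_0$ implies
$$
\Lambda(\psi)\ge s\sqrt{\sigma^2-\|\psi\|^2}\qquad\text{for }\|\psi\|\le\sigma .
$$
The quadratic polynomial
$$
q(\psi)\doteq\Lambda(\psi)^2-s^2(\sigma^2-\|\psi\|^2)
$$
is thus nonnegative on this ball. Outside the ball it is nonnegative as well. Hence $q(\psi)=\|b_0+F\psi\|^2$ for some $b_0$ and $F$.

Choose a unit vector $\varphi$ with $\varphi^\top(b_0+F\psi^\star)=\sqrt{q(\psi^\star)}$, and set $f(\psi)\doteq\varphi^\top(b_0+F\psi)$. Then $f^2\le q$. On the ball in (B) we obtain
$$
\|h\|^2\le q(\psi)+s^2(\sigma^2-\|\psi\|^2)=\Lambda(\psi)^2,\qquad\Lambda(\psi)\ge0,
$$
so all $\Theta$-constraints hold. Since $q(\psi^\star)=s^2\rho\|\xi_j\|^2$, this choice gives $u^{\rm a}_j=f(\psi^\star)/\sqrt\rho=s\|\xi_j\|$.

Lemma 1 and $\sigma s\le1$ now show that the applied input satisfies $u^{\rm a}_j/s\ge\min\{\|\xi_j\|,\sigma\}-s$. Consequently
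$$
(u^{\rm a}_j/s)^2\ge\min\{\|\xi_j\|^2,\sigma^2\}-2\sigma s. \tag{13}
$$
If $\min\{\|\xi_j\|,\sigma\}<s$, this holds because its right-hand side is negative.

**Step 3: accumulation.** Put $C\doteq1+2\sigma$. For all $j\in\mathbb I_{[0,k]}$ we claim
$$
\|\xi_j\|>\sigma\quad\text{or}\quad\|\xi_j\|^2\ge\tilde S_j-jCs. \tag{14}
$$
This is trivial for $j=0$. Either alternative implies $\min\{\|\xi_j\|^2,\sigma^2\}\ge\min\{\tilde S_j,\sigma^2\}-jCs$. Inserting this into (13), and the result into (12), gives (14) for $j+1$.

**Step 4: violation.** At time $k$, write row b as $(\mathsf u,g^\top)$. Its only constraint is $\mathsf u+\sigma\sqrt{\|g\|^2+s^2}\le1$. The supremum of $\mathsf u+g^\top\xi_k$ under this constraint is $+\infty$ if $\|\xi_k\|>\sigma$, and $1-s\sqrt{\sigma^2-\|\xi_k\|^2}$ otherwise. By Lemma 1 and (14),
$$
o_k\ge\begin{cases}2-s^2+s\,v^\top\eta_k,&\|\xi_k\|>\sigma,\\[2pt] 1+s\Big(v^\top\eta_k-s-\sqrt{\sigma^2-\tilde S_k+kCs}\Big),&\|\xi_k\|\le\sigma.\end{cases}
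$$

Fix an outcome with $\tilde S_k+(v^\top\eta_k)_+^2>\sigma^2$. The first bound exceeds $1$ for small $s$. If $\tilde S_k>\sigma^2$, then (14) excludes the second case for small $s$. If $\tilde S_k\le\sigma^2$, then $v^\top\eta_k>\sqrt{\sigma^2-\tilde S_k}$, and the second bound also exceeds $1$ for small $s$.

How small $s$ must be depends on the outcome, but not on the controller. Fatou's lemma along $s\to0$ completes the proof. ∎

### C. Proof of Theorem 1

Propositions 1 and 2 give
$$
\sup_{\|v\|=1}\mathbb P_\mu\big[\tilde S_k+(v^\top\eta_k)_+^2>\sigma^2\big]\le\mathcal R_k(\mu)\le\sup_{\|v\|=1}\mathbb P_\mu\big[S_k+(v^\top\eta_k)_+^2>\sigma^2\big]. \tag{15}
$$
The upper bound is achieved by Algorithm 1, and the lower bound uses only the Riccati design.

*Assertion i), upper bound.* For $S\ge0$ and $x\in\mathbb R$,
$$
\mathbf 1\{S+x_+^2>\sigma^2\}\le\frac S{\sigma^2}+\min\Big\{1,\frac{x_+^2}{\sigma^2}\Big\}\le\frac S{\sigma^2}+\Big(\frac{1+\sigma x}{1+\sigma^2}\Big)^2 .
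$$
The last term is Cantelli's majorant. The second inequality holds because $(1+\sigma x)/(1+\sigma^2)$ is at least $x/\sigma$ on $[0,\sigma]$ and at least $1$ for $x\ge\sigma$.

Put $b_k\doteq\mathbb E[S_k]=n_\eta\sum_{j=1}^k\rho^j$. Taking expectations bounds the probability of (5) by $b_k/\sigma^2+1/(1+\sigma^2)$. This includes the case $k=0$.

*Assertion i), lower bound.* Let $a>\sigma$. Choose disjoint events $\mathcal A$ and $\mathcal B$ with
$$
\mathbb P[\mathcal A]=\frac1{1+a^2},\qquad\mathbb P[\mathcal B]=\pi\doteq\min\Big\{1-\mathbb P[\mathcal A],\ \frac{b_k}{a^2}\Big\}.
$$
Let the first component of $\eta_k$ equal $a$ on $\mathcal A$ and $-1/a$ elsewhere. For every other component of the sequence, draw a uniform sign independently of everything else. Multiply these signs by $\pi^{-1/2}\mathbf 1_{\mathcal B}$ at the times $j<k$. The resulting law belongs to $\mathcal W$. Let $v$ be the first coordinate vector.

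The event on the left of (15) contains $\mathcal A$. To see that it contains $\mathcal B$, note that on $\mathcal B$ we have $S_{j+1}=G(S_j)$ for $j<k$, where $G(x)\doteq\rho(x+n_\eta/\pi)$. Moreover, $S_k=b_k/\pi>\sigma^2$. Let $j$ be the first index with $S_j>\sigma^2$. Then $\tilde S_j=S_j$ and $G(\sigma^2)\ge G(S_{j-1})>\sigma^2$. Hence $\tilde S_i>\sigma^2$ for all $i\in\mathbb I_{[j,k]}$.

The event thus has probability at least $\mathbb P[\mathcal A]+\pi$. As $a\downarrow\sigma$, this tends to the right-hand side of (6).

*Assertion ii).* For $\rho=1$, induction gives $\min\{\tilde S_j,\sigma^2\}=\min\{S_j,\sigma^2\}$. Therefore $\tilde S_k=\min\{S_{k-1},\sigma^2\}+\|\eta_{k-1}\|^2$. If $\eta_{k-1}\ne0$, then $\tilde S_k$ and $S_k$ are either equal or both larger than $\sigma^2$. The two sides of (15) coincide. ∎

### D. Proof of Theorem 2

For $\lambda\in(0,1)$, $s,\kappa>0$, and $L\ge0$, consider
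$$
o_j=u_{j-1}+x_{j-1}+s\kappa\nu_j,\qquad x_j=\lambda x_{j-1}+s\omega_j,
$$
with output $(o,x)$, stage cost $(s\kappa)^{-2}[(o-Lx)^2+u^2]$, and $N\ge3$. Put $m_j\doteq u_j+\lambda x_{j-1}$, so that $o_{j+1}=m_j+s\omega_j+s\kappa\nu_{j+1}$.

**Two bounds on the input.** At time $j$, the first planned input enters the cost through
$$
2(s\kappa)^{-2}(m_j-d_j)^2,\qquad d_j\doteq\tfrac12(\lambda+L\lambda^2)x_{j-1}.
$$
The only constraint it enters is (3d) at $t=1$. With $m_j=\mathsf m+g^\top\xi_j$, where $(\mathsf m,g)$ can be chosen freely, this constraint is
$$
\mathsf m+\sigma\sqrt{\|g\|^2+s^2(1+\kappa^2)}\le1 .
$$
Comparing with $g=0$ in Lemma 1 gives
$$
m_j\ge\min\big\{d_j,\ 1-\sigma s\sqrt{1+\kappa^2}\big\}-s\kappa. \tag{16}
$$

Suppose next that $m_{j-1}+s\omega_{j-1}>1$. The prediction of $o_j$ at the point $(\xi_j,0)$ then exceeds $1$, so (B) forces $\|\xi_j\|>\sigma$. Taking $g$ to be a large multiple of $\xi_j$ makes every value of $m_j$ feasible. Hence
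$$
m_{j-1}+s\omega_{j-1}>1\quad\Longrightarrow\quad m_j\ge d_j-s\kappa. \tag{17}
$$

**Propagation.** For $1\le n\le k-1$, let $\mathcal G$ be the event
$$
d_j>1+s\big(\kappa+|\omega_j|+\kappa|\nu_{j+1}|\big)\quad\text{for all }j\in\mathbb I_{[k-n-1,k-1]}.
$$
It depends neither on the controller nor on $N$. Let $p_\kappa\doteq\mathbb P[\omega_0>\sigma\sqrt{1+\kappa^2}+\kappa]$, which tends to $p$ as $\kappa\to0$.

Suppose $\mathcal G$ occurs and $\omega_j$ exceeds this threshold for some $j\in\mathbb I_{[k-n-1,k-2]}$. By (16), $m_j+s\omega_j>1$. Repeated use of (17) gives $m_i+s\omega_i>1+s\kappa|\nu_{i+1}|$ for all $i\in\mathbb I_{[j+1,k-1]}$. In particular $o_k>1$. By independence of the $\omega_j$,
$$
\mathbb P[o_k>1]\ge\mathbb P[\mathcal G]-(1-p_\kappa)^n. \tag{18}
$$

*Assertion i).* Take $L=0$, $\lambda=1/2$, and $n=k-1$. Choose $\kappa$ with $(1-p_\kappa)^n\le(1-p)^n+\delta/2$. The LQ feedback is $u_j=-\lambda x_{j-1}/2$. On $\mathbb Z_{\rm f}=\{z:\|z\|_P^2\le(s\kappa)^{-2}/4\}$, (4a) bounds the nominal $|o|$ by $1/2$. Since $\gamma=O(s^2)$, Assumption 1 holds for small $s$.

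Start from $x_{-1}=-u_{-1}=X$ and $o_{-1}=0$, with $X$ so large that $\mathbb P[\mathcal G]\ge1-\delta/2$. The plan $\mathsf u_t=-\lambda^{t+1}X$, $\mathsf U_t=K\mathsf Z_t$ has nominal $o$ equal to zero. By (10) and Assumption 1 at the origin, it satisfies (3d) and the trace bound. For large $N$ it also satisfies $\mathsf z_N\in\mathbb Z_{\rm f}$. We thus have an instance, and (18) proves i).

*Assertion ii).* Choose $\kappa$ with $p_\kappa>0$, and then $n$ with $(1-p_\kappa)^n<\delta/3$.

Extend the noise to negative times and consider the stationary process $\tilde x_j=\sum_{i\ge0}\lambda^i\omega_{j-i}$. As $\lambda\uparrow1$, Lindeberg's theorem shows that $\sqrt{1-\lambda^2}\,\tilde x_j$ converges in law to a standard normal variable. The correlations within a window of fixed length tend to one. We can therefore fix $\lambda$ such that $n+1$ consecutive values are all positive with probability above $1/2-\delta/3$.

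Take $K=0$, $N=3$, $z_0=0$, and $\mathbb Z_{\rm f}=\{z:\|z\|_\Gamma\le1/2\}$. By (4b), this set is invariant and bounds the nominal $|o|$ by $1/2$. Assumption 1 then holds for some small $s$ that does not depend on $L$. The zero plan is feasible by (10), and Remark 2 gives the claim for $u\equiv0$.

As $k\to\infty$, the variables defining $\mathcal G$ converge jointly in law to their stationary versions. Since $\mathcal G$ is given by strict inequalities, $\liminf_k\mathbb P[\mathcal G]$ is at least its stationary probability. For large $L$ this probability exceeds $1/2-2\delta/3$. Now (18) proves ii). ∎

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[2] G. Pan, R. Ou, and T. Faulwasser, "On a stochastic fundamental lemma and its use for data-driven optimal control," *IEEE Transactions on Automatic Control*, vol. 68, 2023.

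[3] G. Pan, R. Ou, and T. Faulwasser, "Towards data-driven stochastic predictive control," arXiv:2212.10663.

[4] G. Pan, R. Ou, and T. Faulwasser, "On data-driven stochastic output-feedback predictive control," arXiv:2211.17074, revised version.

[5] M. Farina, L. Giulioni, L. Magni, and R. Scattolini, "A probabilistic approach to model predictive control," *IEEE Conference on Decision and Control*, 2013.

[6] L. Hewing and M. N. Zeilinger, "Stochastic model predictive control for linear systems using probabilistic reachable sets," *IEEE Conference on Decision and Control*, 2018.

[7] J. Köhler and M. N. Zeilinger, "Recursively feasible stochastic predictive control using an interpolating initial state constraint," extended version, arXiv:2203.01073.

[8] L. Hewing, K. P. Wabersich, and M. N. Zeilinger, "Recursively feasible stochastic model predictive control using indirect feedback," *Automatica*, vol. 119, 2020.

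[9] J. Schießl, R. Ou, M. H. Baumann, T. Faulwasser, and L. Grüne, "Closed-loop analysis of linear stochastic MPC with risk-averse constraints," arXiv:2604.11183.

[10] J. Sun, R. Cescon, M. Bartos, and M. N. Zeilinger, "Distributionally robust indirect-feedback stochastic MPC with Gelbrich ambiguity sets," arXiv:2611.13986.

[11] M. Bartos, A. Didier, J. Sieber, J. Köhler, and M. N. Zeilinger, "Stochastic MPC with online-optimized policies and closed-loop guarantees," arXiv:2502.06469.

[12] G. C. Calafiore and L. El Ghaoui, "On distributionally robust chance-constrained linear programs," *Journal of Optimization Theory and Applications*, vol. 130, 2006.

[13] A. Ben-Tal and A. Nemirovski, "Robust solutions of uncertain linear programs," *Operations Research Letters*, vol. 25, 1999.

[14] H. Scheffé, "A method for judging all contrasts in the analysis of variance," *Biometrika*, vol. 40, 1953.

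[15] J. Abedor, K. Nagpal, and K. Poolla, "A linear matrix inequality approach to peak-to-peak gain minimization," *International Journal of Robust and Nonlinear Control*, vol. 6, 1996.

[16] L. Schwenkel, J. Köhler, M. A. Müller, and F. Allgöwer, "Model predictive control for linear uncertain systems using integral quadratic constraints," arXiv:2104.05444.
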